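# Short Proofs for Mixed Gradients in Hybrid Discrete-Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two theorems of Alvo, Russo and Kanoria (2026) on policy optimization with hybrid discrete-continuous actions. The first expresses the policy gradient as a mixture of pathwise and score-function terms. The second shows that the "cross term" of this gradient vanishes near a discrete best response. We reduce the second theorem to one inequality: subtracting the best-response value from the current action values leaves nonnegative weights whose mean is the suboptimality gap. Under the original hypotheses, this gives a smaller constant. It also shows that, for bounded costs, the original uniformity hypothesis can be dropped at the price of a logarithm. We derive the first theorem, for both parameter blocks at once, by subtracting Bellman equations along a replayed trajectory, and we make precise the regularity it needs.

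## 1 Introduction

Many control problems pair a discrete choice, such as whether to place an order, with a continuous one, such as how much to order. Given a differentiable simulator, the continuous controller can be trained with pathwise (PW) gradients, while the discrete policy calls for score-function (SF) gradients. The two interact, because a change in the controller moves later states and hence the probabilities of later discrete choices.

Alvo, Russo and Kanoria [1] analyze this interaction in two theorems. Their Theorem 1 identifies it as a *cross term* in the policy gradient. Their Theorem 2 shows that the cross term is $O(\epsilon)$ when the discrete policy is an $\epsilon$-best response to the controller. To prove the latter, they introduce the advantage function of the best response and split the cross term in two. They bound one part by the performance difference lemma and the other by comparing continuation values. Can the cross term instead be bounded in one piece?

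**Main contributions.** We give short, self-contained proofs of both theorems, numbered as in [1].

1. **One inequality for the cross term.** The best-response value lies below every action value of the *current* policy. With it as a baseline, the triangle inequality bounds each period's contribution by a constant times the suboptimality gap. No splitting or performance difference lemma is needed. The factor $1+C\gamma/(1-\gamma)$ of [1] improves to $C\gamma/(1-\gamma)$ (Theorem 2).

2. **One recursion for the mixed gradient.** The proof in [1] cites the policy gradient theorem for the discrete parameters. For the continuous parameters, it differentiates a trajectory likelihood and reorders a double series. We obtain both formulas from one finite-difference recursion, with none of these steps (Theorem 1).

3. **Vanishing without uniformity.** For bounded costs, the cross term is $O(\epsilon\log(1/\epsilon))$ even if the discrete policy is near-optimal only from the given initial distribution (Corollary 1).

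**Overview of related work.** Estimators that combine PW and SF terms were studied by L'Ecuyer [4], and by Schulman et al. [6] for general computation graphs. The derivation in [1] follows [6]. Ours is closer to the unrolled Bellman equation of Sutton et al. [8]. Our finite-difference identity is a replayed version of the performance difference lemma of Kakade and Langford [3], which Suh et al. [7, Proposition A.11] use to justify the pure SF estimator. Lipschitz conditions for differentiating under an expectation are standard; see Glasserman [2].

The freedom to subtract a baseline is classical [9]. Mei et al. [5] bound the tabular softmax gradient by suboptimality, with a constant that depends on action gaps. Closest to our cross-term argument is [1] itself, which subtracts the same baseline, but only from the best response's own action values after splitting. Our observation is that the baseline works before splitting.

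**Limited scope.** Theorem 2 is proved under the hypotheses of [1]. For Theorem 1, that paper assumes path derivatives that exist almost everywhere and are bounded, and invokes dominated convergence. This step needs the bound to control difference quotients, so we state the assumption in that form. Some such reading is necessary: Appendix B shows that the theorem is false under the most literal one.

## 2 Problem Description

### 2.1 Hybrid MDPs and policies

In state $s_t$, the decision-maker selects a mode $x_t$ from a finite set $\mathcal X$ and a continuous control $b_t$. It pays $c(s_t,(x_t,b_t),\xi_t)$ and moves to $s_{t+1}=f(s_t,(x_t,b_t),\xi_t)$. Costs are discounted by $\gamma\in(0,1)$. The disturbances $\xi_t$ are exogenous and i.i.d.; Remark 2 covers dependent disturbances. The initial state is fixed, or drawn independently from a law that does not depend on the policy.

A policy has parameters $\theta=(\phi,\kappa)$. It samples $x_t\sim\pi_\phi(\cdot\mid s_t)$ and applies $b_t=b_\kappa(s_t,x_t)$. Mode probabilities are positive, so their logarithms are defined. Let $V_\theta(s)$ be the expected discounted cost from $s$. Let $Q_\theta(s,x)$ be that cost when the first action is $(x,b_\kappa(s,x))$. The objective is $J(\theta)=\mathbb E[V_\theta(s_0)]$.

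### 2.2 Replayed trajectories

Fix $\theta$. Throughout, $\mathbb E$ denotes expectation over the path $(s_0,\xi_{0:\infty},x_{0:\infty})$ generated by $\theta$, and $\mathcal F_t=\sigma(s_0,\xi_{0:t-1},x_{0:t-1})$.

A path can be *replayed* under other parameters $\theta'=(\phi',\kappa')$. We keep its initial state, disturbances and modes, and recompute the controls with $b_{\kappa'}$. This produces $\mathcal F_t$-measurable states $s_t(\kappa')$ and period costs $c'_t$. Write

$$
p'_t=\pi_{\phi'}(x_t\mid s_t(\kappa')),\qquad
V'_t=V_{\theta'}(s_t(\kappa')),\qquad
Q'_t=Q_{\theta'}(s_t(\kappa'),x_t).
$$

Unprimed symbols refer to $\theta'=\theta$. As in [1], gradients such as $\nabla c_t$ and $\nabla\log p_t$ are derivatives of the replayed quantities at $\theta'=\theta$, with the path held fixed.

Given $\mathcal F_t$, the mode $x_t$ has law $\pi_\phi(\cdot\mid s_t)$, and $\xi_t$ is independent of $(\mathcal F_t,x_t)$. The Bellman equations of the policy $\theta'$ at the state $s_t(\kappa')$ therefore read

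$$
V'_t=\mathbb E\Big[\frac{p'_t}{p_t}\,Q'_t\,\Big|\,\mathcal F_t\Big],
\qquad
Q'_t=\mathbb E\big[c'_t+\gamma V'_{t+1}\mid\mathcal F_t,x_t\big].
\tag{1}
$$

## 3 Gradient computation by replay

**Assumption 1 (Path regularity at $\theta$).**

1. The cost function is bounded.
2. For each $t$, the maps $\theta'\mapsto c'_t$ and $\theta'\mapsto\log p'_t$ are almost surely differentiable at $\theta$.
3. There is a constant $L$ such that, for all $t$ and all $\theta'$ in a fixed neighborhood of $\theta$, almost surely
$$|c'_t-c_t|+|\log p'_t-\log p_t|\le L\|\theta'-\theta\|.$$

Item 2 says that the estimator is defined. Item 3 is the uniform gradient bound of [1], written for difference quotients. It follows from a gradient bound near $\theta$ whenever the replayed quantities are differentiable, or merely locally Lipschitz, in the parameters. Kinks such as those of ReLU networks and inventory costs are thus allowed.

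**Theorem 1 (Mixed gradient).** *Under Assumption 1, $J$ is differentiable at $\theta$, and*

$$
\nabla J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\big(\nabla c_t+Q_t\,\nabla\log p_t\big).
\tag{2}
$$

*Since replayed costs do not depend on $\phi$, the two blocks of (2) are*

$$
\nabla_\phi J=\mathbb E\sum_{t\ge0}\gamma^tQ_t\,\nabla_\phi\log p_t,
\qquad
\nabla_\kappa J=\underbrace{\mathbb E\sum_{t\ge0}\gamma^t\nabla_\kappa c_t}_{\text{PW term}}
+\underbrace{\mathbb E\sum_{t\ge0}\gamma^tQ_t\,\nabla_\kappa\log p_t}_{\text{cross term }\mathcal C}.
$$

The proof, in Appendix A.1, subtracts the equations (1) at $\theta$ from those at $\theta'$. In the resulting series, the action value is multiplied by $p'_t/p_t-1$, which vanishes at $\theta'=\theta$. This is why it never has to be differentiated.

## 4 A single baseline controls the cross term

Fix the controller $\kappa$. Let $V^*$ be the value function of a best response, that is, of a discrete policy that is optimal when paired with $b_\kappa$. Define the gap

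$$\Delta(s)=V_\theta(s)-V^*(s).$$

Given an initial distribution $\rho$, call $\pi_\phi$ an *$\epsilon$-best response* if $\mathbb E_{s\sim\rho}[\Delta(s)]\le\epsilon$.

The following hypotheses are those of [1, Assumption 1]. As there, the value functions and the cross term are understood to be defined by absolutely convergent expectations. We do not need Assumption 1 of the previous section.

**Assumption 2 (Best-response regularity).** There are finite constants $C,L_\pi,L_s$ such that, for every $\kappa$:

1. **Statewise optimality.** Some best response is optimal from every state. We take $V^*$ to be its value.
2. **Uniformity.** Every $\epsilon$-best response satisfies $\mathbb E_{s\sim\rho'}[\Delta(s)]\le C\epsilon$ for all distributions $\rho'$.
3. **Bounded sensitivities.** $\|\nabla_s\log\pi_\phi(x\mid s)\|\le L_\pi$ for all $\phi,s,x$, and $\|\nabla_\kappa s_t(\kappa)\|\le L_s$ for all $t\ge1$ and all paths.

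**Theorem 2 (Vanishing cross term).** *Under Assumption 2, for every $\kappa$ and every $\epsilon$-best response $\pi_\phi$,*

$$
\|\mathcal C\|\;\le\;L_\pi L_s\sum_{t\ge1}\gamma^t\,\mathbb E[\Delta(s_t)]
\;\le\;\epsilon\,L_\pi L_s\,\frac{C\gamma}{1-\gamma}.
\tag{3}
$$

*The first inequality does not use item 2.*

This implies the bound $\epsilon L_\pi L_s\big(1+\frac{C\gamma}{1-\gamma}\big)$ of [1, Theorem 2]. The proof, in Appendix A.2, replaces the weight $Q_t$ by $Q_t-V^*(s_t)$. The new weight is nonnegative, so its conditional mean absolute value equals its conditional mean, which is $\Delta(s_t)$.

Item 2 is demanding, since it asks for near-optimality even at states the policy rarely visits. The first inequality in (3) lets us do without it.

**Corollary 1 (No uniformity).** *Suppose that items 1 and 3 of Assumption 2 hold, that $s_0\sim\rho$, and that $\Delta\le B$ everywhere. If $\pi_\phi$ is an $\epsilon$-best response with $0<\epsilon\le B$, then*

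$$
\|\mathcal C\|\le\frac{L_\pi L_s}{1-\gamma}\;\epsilon\Big(1+\log\frac B\epsilon\Big).
$$

For bounded costs one may take $B=2\sup|c|/(1-\gamma)$.

## 5 Conclusion

Both theorems of [1] follow from one-period facts. The mixed gradient is the first-order part of a difference of Bellman equations. The cross term is small because it pairs a bounded, mean-zero score with a nonnegative weight of small mean. The second observation also improves the constant and shows that, for bounded costs, the cross term vanishes without uniform near-optimality.

---

**Organization of the appendix.** Appendix A proves the three results and comments on two modeling conventions. Appendix B explains why Assumption 1 is phrased with difference quotients.

## A Proofs

### A.1 Proof of Theorem 1

Let $\theta'=\theta+h$ and $u_t=p'_t/p_t-1$. Subtracting (1) at $\theta$ from (1) at $\theta'$ gives

$$
V'_t-V_t=\mathbb E\big[u_tQ'_t+(Q'_t-Q_t)\mid\mathcal F_t\big],
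\tag{4}
$$

$$
Q'_t-Q_t=\mathbb E\big[c'_t-c_t+\gamma(V'_{t+1}-V_{t+1})\mid\mathcal F_t,x_t\big].
\tag{5}
$$

Substitute (5) into (4) and iterate. All values are bounded, so the remainder vanishes and

$$
V'_t-V_t=\mathbb E\Big[\sum_{k\ge t}\gamma^{k-t}\big(c'_k-c_k+u_kQ'_k\big)\,\Big|\,\mathcal F_t\Big].
\tag{6}
$$

By Assumption 1, $c'_k-c_k$ and $u_k$ are $O(\|h\|)$, with a constant independent of the period and the path. By (6) the same holds for $V'_t-V_t$, and then by (5) for $Q'_t-Q_t$. Replacing $Q'_k$ by $Q_k$ in (6) thus incurs an error $O(\|h\|^2)$. Taking expectations at $t=0$,

$$
J(\theta+h)-J(\theta)=\mathbb E\sum_{k\ge0}\gamma^k\big(c'_k-c_k+u_kQ_k\big)+O(\|h\|^2).
$$

The expression in parentheses is uniformly $O(\|h\|)$, and almost surely equals $\langle\nabla c_k+Q_k\nabla\log p_k,\,h\rangle+o(\|h\|)$. Subtract the linear part, divide by $\|h\|$, and let $h\to0$. Dominated convergence, with a constant multiple of $\gamma^k$ as the bound, gives differentiability and (2). ∎

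If only the partial gradients in $\phi$ and $\kappa$ are assumed to exist, restricting $h$ to one block still gives the formula for that block.

### A.2 Proof of Theorem 2

Let $g_t=\nabla_\kappa\log p_t$. We have $g_0=0$, because $s_0$ does not depend on $\kappa$, and $\|g_t\|\le L_\pi L_s$ by the chain rule. The score has conditional mean zero:

$$\mathbb E[g_t\mid\mathcal F_t]=\nabla_\kappa\sum_{x\in\mathcal X}\pi_\phi(x\mid s_t(\kappa))=\nabla_\kappa1=0.$$

Playing a given mode once and then following $\pi_\phi$ cannot beat the best response, so $Q_t\ge V^*(s_t)$. Since $\mathbb E[Q_t\mid\mathcal F_t]=V_\theta(s_t)$,

$$
\begin{aligned}
\big\|\mathbb E[g_tQ_t\mid\mathcal F_t]\big\|
&=\big\|\mathbb E\big[g_t\,(Q_t-V^*(s_t))\mid\mathcal F_t\big]\big\|\\
&\le L_\pi L_s\,\mathbb E\big[Q_t-V^*(s_t)\mid\mathcal F_t\big]
=L_\pi L_s\,\Delta(s_t).
\end{aligned}
$$

Take expectations, multiply by $\gamma^t$, and sum over $t\ge1$ to obtain the first inequality in (3). Item 2, with $\rho'$ the law of $s_t$, gives $\mathbb E[\Delta(s_t)]\le C\epsilon$ and hence the second. ∎

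### A.3 Proof of Corollary 1

Let $Q^*(s,x)$ be the cost of playing $x$ once and then following the best response. Since $Q^*(s,x)\ge V^*(s)$,

$$
\Delta(s_t)\ge\mathbb E\big[Q_t-Q^*(s_t,x_t)\mid\mathcal F_t\big]=\gamma\,\mathbb E[\Delta(s_{t+1})\mid\mathcal F_t].
$$

Hence $\gamma^t\,\mathbb E[\Delta(s_t)]\le\mathbb E[\Delta(s_0)]\le\epsilon$. The same quantity is at most $B\gamma^t$, so

$$
\sum_{t\ge1}\gamma^t\,\mathbb E[\Delta(s_t)]
\le\int_0^\infty\min\{\epsilon,B\gamma^v\}\,dv
=\frac{\epsilon\,(1+\log(B/\epsilon))}{\log(1/\gamma)}.
$$

Now use $\log(1/\gamma)\ge1-\gamma$ and the first inequality in (3). ∎

### A.4 Modeling conventions

*Remark 1 (Stationary competitors).* We use optimality only through $Q_\theta(s,x)\ge Q^*(s,x)\ge V^*(s)$, and the proof in [1] uses both of these inequalities. The first follows from $V_\theta\ge V^*$. The second is Bellman's optimality inequality, which is immediate when the best response is optimal among all discrete policies.

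Optimality among stationary policies suffices by the usual policy improvement step, which we recall for costs bounded below. Let $\mu(s)$ minimize $Q^*(s,\cdot)$. Then $Q^*(s,\mu(s))\le V^*(s)$, since $V^*(s)$ is an average of $Q^*(s,\cdot)$. Iterating this inequality shows that the value of $\mu$ at $s$ is at most $Q^*(s,\mu(s))$. That value is at least $V^*(s)$, so $V^*(s)\le\min_xQ^*(s,x)$.

*Remark 2 (Dependent disturbances).* Independence serves only to make values functions of the current state. For a general exogenous law, let the value functions and the best response also depend on $\xi_{0:t-1}$. This extra coordinate is unchanged by replay, so (1) and the proofs above carry over.

## B Why Assumption 1 bounds difference quotients

Consider a single mode, a state that never changes, the controller $b_\kappa=\kappa\in\mathbb R$, and disturbances uniform on $(0,1]$. Then $J(\kappa)=\mathbb E[c(\kappa,\xi)]/(1-\gamma)$. Both examples below satisfy Assumptions 2 and 3 of [1] when these are read literally.

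**Example 1 (An almost-everywhere bound is not enough).** Let $c(b,\xi)=F(b+\xi)$, where $F$ is the Cantor function, extended by $0$ on the left and $1$ on the right. The cost is bounded and continuous. For every $\kappa$, its derivative almost surely exists and is zero, so the right side of (2) is zero. However, $(1-\gamma)J(\kappa)=\int_\kappa^{\kappa+1}F(v)\,dv$, so $J'(0)=1/(1-\gamma)$.

**Example 2 (A separate bound at each parameter is not enough).** Let $c(b,\xi)=\psi(b/\xi)$, where $\psi\ge0$ is smooth, nonzero and supported in $[1,2]$. Every path is smooth in $\kappa$. Uniformly in $\xi$, its derivative is zero for $\kappa\le0$ and has absolute value at most $2\sup|\psi'|/\kappa$ for $\kappa>0$. However, for $\kappa<1$,

$$(1-\gamma)J(\kappa)=\max\{\kappa,0\}\int_1^2\psi(v)\,v^{-2}\,dv,$$

so $J$ is not differentiable at $0$.
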